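# Exactly Gaussian Stationary Behavior of Constant Stepsize Stochastic Approximation: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation (SA) algorithm with constant stepsize settles into a stationary distribution, which under standard conditions becomes Gaussian as the stepsize tends to zero. With an affine operator and Gaussian noise, it is Gaussian before any limit is taken. We ask whether any other algorithm has this property. For Lipschitz operators that are differentiable at the root, we first prove a dichotomy: in dimension $d$, the stationary distribution is Gaussian either at all small stepsizes or at fewer than $2d^3+3d^2+2d$ of them. For $d\le 3$, the first alternative forces the operator to be affine. For every $d\ge4$ it does not, even among real analytic contractions. In dimension four we determine all Jacobians and noise covariances that admit a nonlinear example. We also show that the smooth examples near a linear one are described by holomorphic functions of two complex variables.

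## 1. Introduction

Stochastic gradient descent (SGD) and many reinforcement learning methods are instances of the SA recursion

$$X_{k+1}^{(\alpha)}=X_k^{(\alpha)}+\alpha\big(F(X_k^{(\alpha)})+w_k\big).\tag{1}$$

Here $F:\mathbb R^d\to\mathbb R^d$ has a root $x^*$, the stepsize $\alpha$ is constant, and $\{w_k\}$ is i.i.d. noise with covariance $\Sigma$. Let $X^{(\alpha)}$ have the stationary distribution of (1), and let $A$ be the Jacobian of $F$ at $x^*$.

Chen, Mou and Maguluri (2021) study the limit

$$Y^{(\alpha)}:=\frac{X^{(\alpha)}-x^*}{\sqrt\alpha}\ \Longrightarrow\ \mathcal N(0,\Sigma_Y),\qquad A\Sigma_Y+\Sigma_YA^\top+\Sigma=0,\tag{2}$$

as $\alpha\to0$, for strongly convex SGD, linear SA and contractive SA. They pass to the limit because the law of $Y^{(\alpha)}$ is usually intractable. The one case they solve at a fixed stepsize is $F(x)=-x$ with standard normal noise, where $Y^{(\alpha)}\sim\mathcal N(0,1/(2-\alpha))$.

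They also liken (2) to the central limit theorem. In that theorem, normalized sums are exactly Gaussian only when the summands are. In (1) there are two possible sources of non-Gaussian behavior, the noise and the operator. This suggests the following question.

> *If $Y^{(\alpha)}$ is exactly Gaussian for all small $\alpha$, must $F$ be affine?*

### 1.1. Main Contributions

The answer is yes if and only if $d\le3$. We prove this together with two refinements.

*Finitely Many Stepsizes Decide.* If the stationary distribution is Gaussian at $2d^3+3d^2+2d$ small stepsizes, with arbitrary means and covariances, then at every small stepsize it coincides with that of the linearized algorithm (Theorem 2.1).

*Operators That Must Be Affine.* In that case the nonlinear part of $F$ takes values in the invariant subspace belonging to the non-real eigenvalues of $A$. It vanishes when this subspace has dimension at most two, and hence whenever $d\le3$. It also vanishes for generic $A$ in every dimension (Theorem 2.2).

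*The Nonlinear Algorithms in Dimension Four.* Nonlinear examples exist for all $d\ge4$. For $d=4$, they exist precisely when $A=-aI+\omega J$, where $J^2=-I$ and $J$ preserves $\Sigma$ (Theorem 3.1). Theorem 3.2 characterizes the operators themselves.

### 1.2. An Illustrative Example

Identify $\mathbb R^4$ with the quaternions, with units $1,\mathbf i,\mathbf j,\mathbf k$. Define

$$\theta(x)=\frac{|x|^2}{1+|x|^2},\qquad u(x)=\mathbf i\cos\theta(x)+\mathbf j\sin\theta(x),\qquad \mathcal T(x)=\tfrac12\,u(x)\,x .$$

The operator $\mathcal T$ is real analytic and not affine. Since $|x|\,|\nabla\theta(x)|\le1/2$, it is a Euclidean contraction with factor $3/4$. Take $F(x)=\mathcal T(x)-x$ and standard normal noise. Then

$$x+\alpha F(x)=\Big(1-\alpha+\frac\alpha2u(x)\Big)x .$$

The quaternion in parentheses depends on $x$ only through $|x|$. Its modulus $\rho$ does not depend on $x$ at all, since $\rho^2=1-2\alpha+5\alpha^2/4$.

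The update therefore rotates each centered sphere rigidly and then multiplies by $\rho$. So it maps $\mathcal N(0,vI)$ to $\mathcal N(0,\rho^2vI)$. Solving $v=\rho^2v+\alpha^2$ gives

$$Y^{(\alpha)}\sim\mathcal N\Big(0,\frac{4}{8-5\alpha}I\Big)\qquad\text{for every }\alpha\in(0,8/5).$$

These are also the stationary distributions for the linear operator $x\mapsto -x+\frac12\mathbf ix$. None of them reveals the nonlinearity. Appending coordinates on which $F(x)=-x$ gives an example in each dimension $d>4$.

### 1.3. Related Literature

Gaussian limits of the form (2) go back at least to Pflug (1986), and Dieuleveut, Durmus and Bach (2020) expand the stationary moments in powers of $\alpha$. Recent work makes (2) quantitative. Wang et al. (2026) prove a Wasserstein bound of order $\sqrt\alpha\log(1/\alpha)$, and Zhang and Xie (2026) and Seo (2026) obtain the order $\sqrt\alpha$. Zhang, Mao and Mukherjee (2026) treat non-Gaussian limits at flat minima.

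The lower bounds of Haque et al. (2026) and Seo (2026) come from particular non-Gaussian noises. They do not say whether a nonlinear operator must leave a trace. To our knowledge, the case of zero error has not been characterized.

Many nonlinear maps send one Gaussian measure to another; see Stroock (2010) for a structure theorem under an additional algebraic identity, and Slud (1982) for a characterization problem for autoregressions. Our problem differs in that the whole family of maps $x+\alpha F(x)$ must preserve Gaussianity. For diffusions, adding a drift that is divergence free with respect to the invariant measure leaves that measure unchanged (Hwang, Hwang-Ma and Sheu, 2005). This gives nonlinear examples already in the plane, and Section 3.5 shows that they do not survive discretization.

Several of our tools are borrowed:

- The SGD case follows at once from Cramér (1936), Brenier (1991) and McCann (1995).
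- Treating the Jacobian determinant of $x+\alpha F(x)$ as a polynomial in $\alpha$ is the device of Milnor (1978).
- The passage between the parametric Lyapunov equation (8) and the Riccati equation (10) is familiar from low gain control (Zhou, Duan and Lin, 2008).
- The implicit holomorphic formula in Theorem 3.2 is in the spirit of the Kerr theorem of twistor theory (Penrose, 1967).

Section 2 contains the results valid in all dimensions, Section 3 treats dimension four, and Section 4 lists what remains open.

## 2. Characterizing Exactly Gaussian SA Algorithms

The following two assumptions are in force for the rest of the paper.

**Assumption 2.1.** The vectors $w_k$ are i.i.d. and centered, with covariance $\Sigma\succ0$.

**Assumption 2.2.** The operator $F$ is $L$-Lipschitz. It has a root $x^*$ at which it is differentiable, with Jacobian $A$.

These cover all three settings of Chen, Mou and Maguluri (2021). We translate so that $x^*=0$, and write $Q[x]=x^\top Qx$ for a symmetric matrix $Q$.

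**Definition 2.1.** A number $\alpha\in(0,1/L)$ is a *Gaussian stepsize* if some Gaussian distribution is stationary for (1). The algorithm is *exactly Gaussian* if all sufficiently small $\alpha>0$ are Gaussian stepsizes.

By Lemma 2.1 below, one Gaussian stepsize forces the noise to be Gaussian. The chain then has a positive transition density, so its stationary distribution is unique.

### 2.1. SGD for Minimizing a Smooth Objective

For gradient operators a single stepsize decides the question.

**Proposition 2.1.** *If $F=-\nabla f$ and there is a Gaussian stepsize, then $f$ is quadratic and the noise is Gaussian.*

**Remark.** Without the gradient structure this fails in the plane. On $\mathbb R^2=\mathbb C$, fix $\beta\in(0,2/5)$ and let $F(x)=\beta^{-1}\big((1-\beta)e^{i\beta\theta(x)}-1\big)x$, with $\theta$ as in Section 1.2. This operator is $5/2$-Lipschitz, and $\beta$ is a Gaussian stepsize for standard normal noise.

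### 2.2. Stochastic Approximation with a General Operator

When $A$ is Hurwitz, let $C(\alpha)$ solve

$$AC+CA^\top+\alpha\,ACA^\top+\Sigma=0 .\tag{3}$$

This is a symmetric rational matrix function of $\alpha$, with $C(0)=\Sigma_Y$. If $I+\alpha A$ has spectral radius less than one, then $\alpha C(\alpha)\succ0$ is the stationary covariance of the linearized algorithm. Put $P(\alpha)=C(\alpha)^{-1}$ and

$$N_d=2d^3+3d^2+2d .$$

**Theorem 2.1.** *The following statements are equivalent.*

1. *There are at least $N_d$ Gaussian stepsizes.*
2. *The noise is Gaussian, $A$ is Hurwitz, and the following identities between rational functions of $\alpha$ hold:*
$$\det\big(I+\alpha DF(x)\big)=\det(I+\alpha A)\quad\text{for almost every }x,\tag{4}$$
$$P(\alpha)\big[(I+\alpha A)^{-1}(x+\alpha F(x))\big]=P(\alpha)[x]\quad\text{for every }x.\tag{5}$$
3. *$A$ is Hurwitz, and $\mathcal N(0,\alpha C(\alpha))$ is stationary for every $\alpha\in(0,1/L)$ such that $I+\alpha A$ has spectral radius less than one.*

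*In particular, each is equivalent to the algorithm being exactly Gaussian.*

### 2.3. Operators That Must Be Affine

Let $U\subset\mathbb R^d$ be the real invariant subspace belonging to the non-real eigenvalues of $A$. Its dimension is even, and equals the number of these eigenvalues counted with multiplicity.

**Theorem 2.2.** *Suppose the algorithm is exactly Gaussian.*

1. *For every $x$, we have $F(x)-Ax\in U$.*
2. *If $\dim U\le2$, then $F(x)=Ax$ for all $x$. This applies whenever $d\le3$.*
3. *There is a nonzero polynomial $\Delta$ on $\mathbb R^{d\times d}$, depending only on $\Sigma$, such that $\Delta(A)\ne0$ implies $F(x)=Ax$ for all $x$.*

Since $N_3=87$, a non-affine operator in dimension at most three has at most $86$ Gaussian stepsizes, whatever the noise.

**Remark.** Whenever (2) holds, it suffices to assume that the laws of $Y^{(\alpha_n)}$ are invertible affine images of one another along some sequence $\alpha_n\to0$. Convergence of types (Billingsley, 1966) then makes them Gaussian. So for $d\le3$, only affine operators with Gaussian noise have a stationary distribution whose shape does not depend on the stepsize.

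### 2.4. Proofs of Proposition 2.1 and Theorem 2.1

Write $T_\alpha(x)=x+\alpha F(x)$ and $p_x(\alpha)=\det(I+\alpha DF(x))$. For $0\le\alpha<1/L$, the map $T_\alpha$ is a bi-Lipschitz bijection of $\mathbb R^d$, and $p_x(\alpha)>0$ wherever $DF(x)$ exists.

The main idea is as follows. At a Gaussian stepsize, $\log p_x(\alpha)$ is a quadratic polynomial in $(x,F(x))$, and such polynomials form a space of fixed finite dimension. Logarithms of polynomials are linearly independent when each polynomial has a new root. Hence $p_x$ cannot vary with $x$.

**Lemma 2.1.** *Let $0<\alpha<1/L$. The law $\mathcal N(m,V)$ is stationary if and only if the noise is Gaussian, $W:=V-\alpha^2\Sigma\succ0$, and for almost every $x$*

$$2\log p_x(\alpha)=W^{-1}[T_\alpha(x)-m]-V^{-1}[x-m]+\log\frac{\det W}{\det V}.\tag{6}$$

*In this case $T_\alpha$ maps $\mathcal N(m,V)$ to $\mathcal N(m,W)$.*

*Proof.* Let $X\sim\mathcal N(m,V)$ be stationary, so that $T_\alpha(X)+\alpha w$ has the law of $X$. Cramér's theorem says that independent real random variables with a normal sum are themselves normal, possibly degenerate. Apply it to each linear functional. It follows that $w$ is Gaussian and $T_\alpha(X)\sim\mathcal N(m,W)$.

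Since $V\succeq\alpha^2\Sigma$, the vector $X$ has a density. So does $T_\alpha(X)$, which gives $W\succ0$.

By change of variables, (6) is equivalent to $T_\alpha$ mapping $\mathcal N(m,V)$ to $\mathcal N(m,W)$. This completes both directions. ∎

*Proof of Proposition 2.1.* We use the Brenier–McCann uniqueness theorem: if the gradients of two convex functions push an absolutely continuous probability measure $\mu$ to the same measure, then they agree $\mu$-almost everywhere.

The map $T_\alpha$ is the gradient of the convex function $|x|^2/2-\alpha f(x)$. The map $x\mapsto m+S(x-m)$, where $S\succ0$ solves $SVS=W$, is also the gradient of a convex function. Both send $\mathcal N(m,V)$ to $\mathcal N(m,W)$ and both are continuous, so they coincide. ∎

Now let $\alpha_1,\dots,\alpha_{N_d}$ be distinct Gaussian stepsizes. Let $\Omega$ be the set of full measure on which $F$ is differentiable and (6) holds for all of them.

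**Lemma 2.2.** *The set of polynomials $\{p_x:x\in\Omega\}$ is finite.*

*Proof.* Each $p_x$ has degree at most $d$ and satisfies $p_x(0)=1$. So it suffices to show that these polynomials have only finitely many complex roots in total. Suppose not.

Polynomials of degree at most two on $\mathbb R^{2d}$ form a space of dimension $n=(d+1)(2d+1)$. Note that $N_d=d(n+1)$. Choose $x_0,\dots,x_n\in\Omega$ so that each $p_{x_j}$ has a root shared by none of the earlier ones.

The $n+1$ evaluations at the points $(x_j,F(x_j))$ are linearly dependent. So there are real numbers $c_j$, not all zero, with $\sum_jc_j\,q(x_j,F(x_j))=0$ for every $q$ of degree at most two. By (6), the function

$$\psi(\alpha)=\sum_{j=0}^nc_j\log p_{x_j}(\alpha)$$

vanishes at $\alpha_1,\dots,\alpha_{N_d}$. It also vanishes at $0$. By Rolle's theorem, $\psi'$ has at least $N_d$ zeros.

But $\psi'\prod_jp_{x_j}$ is a polynomial of degree at most $N_d-1$, so the rational function $\psi'$ is identically zero. On the other hand, if $j$ is the largest index with $c_j\neq0$, then $\psi'$ has a pole at the new root of $p_{x_j}$. This is a contradiction. ∎

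*Proof of Theorem 2.1.* **Statement 1 implies statement 2.** Fix $\alpha=\alpha_i$. The right side of (6) is continuous in $x$, and by Lemma 2.2 it takes finitely many values on a dense set. It is therefore constant, so

$$W^{-1}[T_\alpha(x)-m]-V^{-1}[x-m]=c\qquad\text{for all }x.$$

Taking $x=m$ gives $c\ge0$, and taking $x=T_\alpha^{-1}(m)$ gives $c\le0$. Taking $x=0$ then gives $W^{-1}[m]=V^{-1}[m]$. Since $W^{-1}\succ V^{-1}$, we get $m=0$. Hence

$$W^{-1}[T_\alpha(x)]=V^{-1}[x]\qquad\text{for all }x.\tag{7}$$

Replace $x$ by $tx$, divide by $t^2$, and let $t\to0$. This gives $W=(I+\alpha A)V(I+\alpha A)^\top$. Now (6) reads $p_x(\alpha_i)=\det(I+\alpha_iA)$ for each $i$, which proves (4) because $N_d>d$.

We also have

$$V-(I+\alpha A)V(I+\alpha A)^\top=\alpha^2\Sigma\succ0 .$$

Thus every eigenvalue $\lambda$ of $A$ satisfies $|1+\alpha\lambda|<1$. Equivalently, $\lambda\ne0$ and $\operatorname{Re}(1/\lambda)+\alpha/2<0$. In particular $A$ is Hurwitz. Set

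$$B=A^{-1},\qquad \Gamma=B\Sigma B^\top .$$

Equation (3) becomes

$$BC+CB^\top+\alpha C+\Gamma=0 .\tag{8}$$

Let $\kappa(\alpha)$ be the determinant of the map $Z\mapsto BZ+ZB^\top+\alpha Z$ on the space of symmetric matrices, which has dimension $s=d(d+1)/2$. Since $B+\frac{\alpha_i}2I$ is Hurwitz, we have $\kappa(\alpha_i)\ne0$ and $V=\alpha_iC(\alpha_i)$. Therefore (7) is exactly (5) at $\alpha=\alpha_i$.

The entries of $\kappa C$ are polynomials of degree at most $s-1$, and $P$ is a scalar multiple of the adjugate of $\kappa C$. Replace $P$ by this adjugate in (5), and multiply by $\det(I+\alpha A)^2$. For fixed $x$, the result is a polynomial equation in $\alpha$ of degree at most $(d-1)(s-1)+2d<N_d$. It holds at $N_d$ points, and hence identically.

**Statement 2 implies statement 3.** Take $m=0$ and $V=\alpha C(\alpha)$. By (3), $W=(I+\alpha A)V(I+\alpha A)^\top\succ0$. Then (4) and (5) give (6), and Lemma 2.1 applies.

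**Statement 3 implies statement 1.** Since $A$ is Hurwitz, statement 3 covers all small $\alpha$. ∎

### 2.5. Proof of Theorem 2.2

Because (5) is a rational identity, we may use it at stepsizes where the algorithm is unstable. Evaluating it near $\alpha=-1/\lambda$ disposes of each real eigenvalue $\lambda$ of $A$. Expanding at $\alpha=\infty$ constrains the others.

Keep $B$ and $\Gamma$ as above, and write $B+\alpha$ for $B+\alpha I$. Put

$$\delta(x)=BF(x)-x .$$

Then $F(x)-Ax=A\delta(x)$, and $\delta(x)=o(|x|)$ at the origin. Identity (5) takes the form

$$2y^\top Px+\alpha\,y^\top Py=0,\qquad\text{where }y=(B+\alpha)^{-1}\delta(x).\tag{9}$$

Multiplying (8) by $P$ on both sides gives

$$PB+B^\top P+\alpha P+P\Gamma P=0 .\tag{10}$$

Conditions (4) and (5) are invariant under linear changes of coordinates. We may therefore assume $\Gamma=I$, or instead $\Sigma=I$, when convenient.

**Lemma 2.3.** *For every $x$, we have $\delta(x)\in U$.*

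*Proof.* For real $\alpha$, equation (10) gives $\lambda_{\min}(\Gamma)\|P\|\le2\|B\|+|\alpha|$. So $P$ has no real pole.

Let $b<0$ be a real eigenvalue of $B$, let $\Pi$ be the spectral projection onto its generalized eigenspace, and put $\alpha_0=-b$. Suppose $\Pi\delta(x)\neq0$. Then $y$ has a pole of some order $k\ge1$ at $\alpha_0$. Its leading coefficient is a real vector $e\ne0$ with $Be=be$.

The coefficient of $(\alpha-\alpha_0)^{-2k}$ in (9) gives $P(\alpha_0)[e]=0$. Evaluating the quadratic form (10) at $e$ then gives $\Gamma[P(\alpha_0)e]=0$. Hence $P(\alpha_0)e=0$.

Although $C$ may have a pole at $\alpha_0$, the matrix $Z=\Pi C$ does not. Indeed, by (8),

$$(B+\alpha)Z+ZB^\top=-\Pi .$$

Consider the left side at $\alpha_0$ as an operator on matrices whose columns lie in the range of $\Pi$. It is the sum of a nilpotent operator and an invertible operator that commute, so it is invertible.

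We may therefore evaluate the identity $ZP=\Pi$ at $\alpha_0$. This gives $e=\Pi e=Z(\alpha_0)P(\alpha_0)e=0$, a contradiction. ∎

By (8), the part of (9) that is linear in $\delta$ equals $-2\delta^\top M(\alpha)x$, where

$$M(\alpha)=-(B^\top+\alpha)^{-1}P(\alpha)=\big(\Gamma+BC(\alpha)\big)^{-1}.$$

Let $\mathcal M$ be the linear span of the matrices $M(\alpha)$, over all real $\alpha$ for which $B+\alpha$ is invertible. It contains the coefficients of the expansion $M(\alpha)=\sum_{k\ge0}M_k\alpha^{-k}$ at infinity.

**Lemma 2.4.** *Suppose that, for some $x_0$, no nonzero vector of $U$ is orthogonal to $\mathcal Mx_0$. Then $\delta\equiv0$.*

*Proof.* Let $r=\dim U$. Choose real $\beta_1,\dots,\beta_r$ such that the functionals $z\mapsto z^\top M(\beta_j)x$ are independent on $U$ when $x=x_0$. Their determinant is a polynomial in $x$, so they are independent for a dense set of $x$. Fix such an $x$.

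Regard (9) at $\alpha=\beta_1,\dots,\beta_r$ as $r$ equations for an unknown $\delta\in U$. By the inverse function theorem, $0$ is an isolated solution.

The equations are homogeneous in $(x,\delta)$. So, by Lemma 2.3, $\delta(tx)/t$ is a solution for each $t>0$. This path of solutions is continuous and tends to $0$ as $t\to0$. It is therefore identically zero. Thus $\delta$ vanishes on a dense set, and hence everywhere. ∎

When $\Gamma=I$, equation (8) gives

$$C=-\alpha^{-1}I+\alpha^{-2}(B+B^\top)-\alpha^{-3}\big(B^2+2BB^\top+(B^\top)^2\big)+O(\alpha^{-4}).$$

Comparing coefficients in $(I+BC)M=I$ yields

$$M_0=I,\quad M_1=B,\quad M_2=-BB^\top,\quad M_3=B\big((B^\top)^2+BB^\top-B^\top B\big).\tag{11}$$

*Proof of Theorem 2.2.* Part 1 follows from Lemma 2.3, since $U$ is invariant under $A$.

For part 2, the case $U=\{0\}$ is immediate. If $\dim U=2$, take $\Gamma=I$ and any nonzero $x_0\in U$. Since $B$ has no real eigenvector in $U$, the vectors $M_0x_0=x_0$ and $M_1x_0=Bx_0$ span $U$. Lemma 2.4 applies.

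For part 3, take $\Sigma=I$ and let $\mathbf 1=(1,\dots,1)^\top$. The determinant

$$\det\,[M_0\mathbf 1,\dots,M_{d-1}\mathbf 1]$$

is a polynomial $\Delta(A)$ divided by a power of $\det A$. Lemma 2.4 applies whenever $\Delta(A)\neq0$.

To see that $\Delta\not\equiv0$, let $A$ be diagonal with distinct negative entries. Then $M(\alpha)=\Gamma^{-1}\big(I+B(B+\alpha)^{-1}\big)$, so $M_k=\pm\Gamma^{-1}B^k$. The determinant is then a nonzero multiple of a nonzero Vandermonde determinant. ∎

## 3. Identifying the Nonlinear Algorithms in Dimension Four

Theorem 2.2 and Section 1.2 show that nonlinear examples first appear when $d=4$. We now determine them.

### 3.1. The Admissible Jacobians

**Theorem 3.1.** *Let $d=4$ and $\Sigma\succ0$. There is a non-affine exactly Gaussian algorithm with Jacobian $A$ and noise covariance $\Sigma$ if and only if*

$$A=-aI+\omega J,\qquad a,\omega>0,\qquad J^2=-I,\qquad J\Sigma J^\top=\Sigma .\tag{12}$$

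### 3.2. A Method to Construct the Operators

Assume (12) and Gaussian noise. Choose coordinates in which $\Sigma=I$. Then $J$ is orthogonal. An orthonormal basis of the form $(e,Je,e',Je')$ identifies $\mathbb R^4$ with the quaternions, and $J$ with left multiplication by $\mathbf i$. Left multiplication by $\mathbb C=\mathbb R+\mathbb R\mathbf i$ also identifies $\mathbb R^4$ with $\mathbb C^2$. Write

$$F(x)=-ax+\omega\,\ell(x).$$

**Theorem 3.2.**

1. *The algorithm is exactly Gaussian if and only if*
$$\langle\ell(x),x\rangle=0,\qquad|\ell(x)|=|x|\qquad\text{for all }x,\tag{13}$$
$$\operatorname{div}\ell(x)=0,\qquad\det D\ell(x)=1\qquad\text{for almost all }x.\tag{14}$$
2. *Suppose $\ell$ is smooth and $\sup_x\|D\ell(x)-J\|<2$. Then $\zeta(x)=\frac12(x-\mathbf i\ell(x))$ is a diffeomorphism of $\mathbb C^2$. Let $\Omega_r=\zeta(\{|x|<r\})$. The algorithm is exactly Gaussian if and only if, for each $r>0$, there is a function $h_r\in C^1(\overline{\Omega}_r;\mathbb C)$, holomorphic in $\Omega_r$, such that*
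$$x=\zeta(x)+\mathbf j\,h_r(\zeta(x))\,\zeta(x)\qquad\text{whenever }|x|=r.\tag{15}$$

**Remark.** Constant functions $h_r$ give operators that rotate each sphere rigidly, as in Section 1.2. There are many others. Let $h$ be any entire function on $\mathbb C^2$, and let $\chi$ be smooth with compact support in $(0,\infty)$. For small $\varepsilon$, the implicit function theorem solves

$$x=\zeta+\varepsilon\chi(|x|)\,\mathbf j\,h(\zeta)\,\zeta$$

by a smooth map $\zeta(x)$ that is $C^1$-close to the identity. Then $\ell(x)=\mathbf i(2\zeta(x)-x)$ defines an exactly Gaussian algorithm.

### 3.3. Proof of Theorem 3.1

If a nonlinear example exists, Lemma 2.4 makes the vectors $M_0x,\dots,M_3x$ dependent for every $x$. We show that this forces $B$ to be a normal matrix. The first lemma turns dependence at each point into dependence with constant coefficients.

**Lemma 3.1.** *Let $Z_0,\dots,Z_k:\mathbb R^n\to\mathbb R^m$ be linear maps such that $Z_0x,\dots,Z_kx$ are dependent for every $x$. Suppose the $k\times k$ minors of $[Z_1x,\dots,Z_kx]$ have greatest common divisor $1$ in $\mathbb R[x]$. Then $Z_0\in\operatorname{span}(Z_1,\dots,Z_k)$.*

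*Proof.* Over the field of rational functions we have $Z_0x=\sum_{i\ge1}c_i(x)Z_ix$. By Cramer's rule, each $c_i$ is homogeneous of degree zero and its reduced denominator divides every minor. So each $c_i$ is constant. ∎

**Lemma 3.2.** *Let $B$ be a real $4\times4$ matrix with no real eigenvalue. Put $A=B^{-1}$, $K=BB^\top-B^\top B$ and $H=(B^\top)^2+K$. If $\det[x,Ax,B^\top x,Hx]=0$ for all $x$, then $K=0$.*

*Proof.* We use two consequences of the hypothesis on $B$. Its invariant subspaces have even dimension, and $x$ and $Ax$ are independent for every $x\ne0$.

Define the cubic vector field $\eta$ by $\eta(x)^\top y=\det[x,Ax,B^\top x,y]$. It is orthogonal to $x$, $Ax$, $B^\top x$ and $Hx$.

Suppose first that $\eta$ does not vanish on any hyperplane, and let $g$ be the greatest common divisor of its components. Then $\deg g\ne1$. Also $\deg g\neq3$, since no fixed nonzero vector is orthogonal to all $x$. Three cases therefore cover all possibilities.

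**Case 1: $\deg g=0$.** By Lemma 3.1, $H\in\operatorname{span}(I,A,B^\top)$. So $K=H-(B^\top)^2$ is a sum of matrices each of which commutes with $B$ or with $B^\top$. Any such matrix $Z$ satisfies $\operatorname{tr}(KZ)=0$. Hence $\operatorname{tr}(K^2)=0$, and $K=0$ because $K$ is symmetric.

**Case 2: $\deg g=2$.** Write $\eta(x)=g(x)Sx$ with $S\ne0$. The orthogonality relations say that $S$ is skew-symmetric and that $SZ=Z^\top S$ for $Z\in\{A,B^\top,H\}$. In particular, $\ker S$ is invariant under $A$.

If $S$ had rank two, it would induce an area form on the plane $\mathbb R^4/\ker S$. The relation $x^\top SAx=0$ would then make every vector of this plane an eigenvector of the map induced by $A$. This is impossible, so $S$ is invertible.

The relations $SB=B^\top S$ and $SB^\top=BS$ give $SK=-KS$. The relation $SH=H^\top S$ gives $SK=KS$. Hence $K=0$.

**Case 3: $\eta$ vanishes on a hyperplane $v^\perp$.** The minors of $[x,Ax]$, restricted to $v^\perp$, are coprime. Indeed, a common linear factor would produce a real eigenvector, and a common quadratic factor would confine $v^\perp$ to a fixed plane. By Lemma 3.1,

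$$B^\top=\lambda I+\mu A+uv^\top\tag{16}$$

for some scalars $\lambda,\mu$ and some vector $u$. If $u=0$, then $K=0$. We suppose $u\ne0$ and derive a contradiction.

By (16), $K=(Bu)v^\top-u(B^\top v)^\top$. So $K$ has rank two, with range $E=\operatorname{span}(u,Bu)$ and kernel $E^\perp$.

Substituting (16) into the hypothesis gives $\det[x,Ax,u,Hx]=0$ for all $x$. Let $R$ be the orthogonal projection onto $u^\perp$. Then $Rx$, $RAx$ and $RHx$ are always dependent.

The minors of $[Rx,RAx]$ are also coprime. They vanish together only at $0$ and at the points $(sI+tA)^{-1}u$, a two-parameter set that contains no hyperplane. This excludes a common linear factor. A common quadratic factor would confine the range of $R$ to a plane.

Lemma 3.1 now gives $RH=R(\lambda'I+\mu'A)$. Transposing this relation and (16), we obtain

$$Bz=\lambda z+\mu A^\top z,\qquad (B^2+K)z=\lambda'z+\mu'A^\top z\qquad\text{for }z\perp u.\tag{17}$$

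Here $\mu\ne0$, because $B$ has no real eigenvalue. Eliminating $A^\top z$ gives real numbers $\tau,\nu$ such that

$$Kz=-(B^2-\tau B+\nu I)z\qquad\text{for }z\perp u.\tag{18}$$

The kernel of $B^2-\tau B+\nu I$ is invariant under $B$ and contains $E^\perp$. It is not all of $\mathbb R^4$, since otherwise $K$ would vanish on $u^\perp$. Having even dimension, it equals $E^\perp$.

So $E^\perp$ is invariant under $B$. By (17) it is also invariant under $A^\top$, and hence under $B^\top$. Thus $B=B_1\oplus B_2$ on $E\oplus E^\perp$.

The block $B_2$ is normal, has no real eigenvalue, and has determinant $\nu$. Therefore $B_2^\top B_2=\nu I$. The first relation in (17) gives $B^\top Bz=\lambda B^\top z+\mu z$ for $z\perp u$. Applied to $z\in E^\perp$, this forces $\lambda=0$ and $\mu=\nu$.

Now take a unit vector $z\in E\cap u^\perp$. Then $B^\top Bz=\nu z$, and (18) becomes $(B+B^\top)z=\tau z$. In an orthonormal basis of $E$ that starts with $z$, we therefore have

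$$B_1=\begin{pmatrix}s_1&c\\-c&s_2\end{pmatrix},\qquad c\ne0 .$$

The off-diagonal entry of $B_1^\top B_1$ is $c(s_1-s_2)$. It vanishes because $z$ is an eigenvector of $B^\top B$. So $s_1=s_2$, and $B_1$ is normal. This gives $K=0$, contradicting that $K$ has rank two. ∎

*Proof of Theorem 3.1.* Suppose (12) holds. In the coordinates of Section 3.2, take $F(x)=-ax+\omega\,u(x)x$, with $u(x)$ as in Section 1.2. The argument given there shows that this algorithm is exactly Gaussian, and its Jacobian at $0$ is $A$.

Conversely, suppose a non-affine example exists, and take $\Gamma=I$. By Theorem 2.2, $U=\mathbb R^4$. By Lemma 2.4, $\mathcal Mx\neq\mathbb R^4$ for every $x$. Multiplying the four matrices in (11) by $A$, we see that Lemma 3.2 applies. Hence $B$ is normal.

For normal $B$ we have $C=-(B+B^\top+\alpha)^{-1}$ and $M=I+B(B^\top+\alpha)^{-1}$. So $\mathcal M$ contains $B(B^\top)^k$ for all $k\geq0$. If the four eigenvalues of $B$ were distinct, $B^\top$ would have a cyclic vector $x$, and then $\mathcal Mx=\mathbb R^4$.

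Therefore $A$ is a normal Hurwitz matrix with a double pair of eigenvalues $-a\pm i\omega$. This means $A=-aI+\omega J$, with $J$ orthogonal and $J^2=-I$. Finally, $\Sigma=AA^\top=(a^2+\omega^2)I$, so $J\Sigma J^\top=\Sigma$. Condition (12) does not depend on the choice of coordinates, which completes the proof. ∎

### 3.4. Proof of Theorem 3.2

**Part 1.** Here $C(\alpha)$ is a multiple of the identity, so (5) reads

$$|(1-\alpha a)x+\alpha\omega\,\ell(x)|^2=\big((1-\alpha a)^2+\alpha^2\omega^2\big)|x|^2 .$$

This holds for all $\alpha$ exactly when (13) holds.

Assume (13). Let $x\ne0$ be a point of differentiability, and write $D=D\ell(x)$. Differentiating (13) gives

$$D^\top x=-\ell(x),\qquad D^\top\ell(x)=x .\tag{19}$$

So $D^\top$ has eigenvalues $\pm i$ on the span of $x$ and $\ell(x)$, and the plane $E_x=\{x,\ell(x)\}^\perp$ is invariant under $D$.

Condition (4) says that $D$ has characteristic polynomial $(z^2+1)^2$. This means that the restriction of $D$ to $E_x$ has trace $0$ and determinant $1$, which is (14). Theorem 2.1 now gives part 1. We record a further equivalent form of (14):

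$$D^2=-I\quad\text{on }E_x .\tag{20}$$

**Part 2.** We have $D\zeta-I=-\frac12J(D\ell-J)$, whose norm is bounded by a constant less than one. So $\zeta$ is a diffeomorphism, and it fixes $0$. Put $\xi=-\frac12\mathbf j(x+\mathbf i\ell)$. Then

$$x=\zeta+\mathbf j\xi,\qquad\ell=\mathbf i\zeta+\mathbf j\mathbf i\xi .\tag{21}$$

It follows that

$$|x|^2-|\ell|^2=4\langle\zeta,\mathbf j\xi\rangle,\qquad\langle x,\ell\rangle=-2\langle\zeta,\mathbf k\xi\rangle .$$

For $x\neq0$, condition (13) therefore says that $\xi$ is orthogonal to $\mathbf j\zeta$ and $\mathbf k\zeta$. Equivalently, $\xi=h\zeta$ for a complex number $h$, which depends smoothly on $x$.

Assume this, and regard $\xi$ and $h$ as functions of $\zeta$ on $\partial\Omega_r$. For $y,y'\in\mathbb R^4$, differentiating (21) shows that

$$d\zeta(y')=\mathbf i\,d\zeta(y)\ \text{ and }\ d\xi(y')=\mathbf i\,d\xi(y)\qquad\Longleftrightarrow\qquad y'=Dy\ \text{ and }\ Dy'=-y .$$

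If (20) holds, then $d\zeta(E_x)$ is the complex tangent line of $\partial\Omega_r$, and the differential of $\xi$ is complex linear on it.

Conversely, suppose the differential of $\xi$ is complex linear on the complex tangent line. The preimage of that line under $d\zeta$ is then a $D$-invariant plane in $x^\perp$ on which $D^2=-I$. By (19), this plane is also orthogonal to $\ell(x)$. So it equals $E_x$, and (20) holds.

Thus (20) is equivalent to the tangential Cauchy–Riemann equation for $\xi$. Since $\xi=h\zeta$ and $\zeta\ne0$, it is equivalent to the same equation for $h$.

We finish with the Bochner–Hartogs theorem (Hörmander, 1990, Theorem 2.3.2′). Let $\Omega\subset\mathbb C^2$ be a bounded domain with smooth boundary and connected exterior. Then every smooth solution of the tangential Cauchy–Riemann equation on $\partial\Omega$ extends to a function in $C^1(\overline\Omega)$ that is holomorphic in $\Omega$. Conversely, the boundary values of any such function satisfy that equation. Taking $\Omega=\Omega_r$ gives (15). ∎

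### 3.5. Connection to the Euler–Maruyama Scheme

With standard normal noise, (1) is the Euler–Maruyama scheme with time step $\alpha$ for

$$dX_t=F(X_t)\,dt+\sqrt\alpha\,d\mathsf W_t ,$$

where $\mathsf W$ is a Brownian motion. On $\mathbb R^2=\mathbb C$, take $F(x)=(-1+i\theta(x))x$. The field $i\theta(x)x$ is divergence free and tangent to centered circles. So the diffusion has stationary distribution $\mathcal N(0,\alpha I/2)$ for every $\alpha$.

By Theorems 2.1 and 2.2, the corresponding algorithm has at most $31$ Gaussian stepsizes. Nonlinear exactly Gaussian examples thus exist in dimension two for the diffusion, but only from dimension four for the algorithm.

## 4. Conclusion

Exactly Gaussian stationary distributions at all small stepsizes force an SA operator to be affine if and only if $d\le3$. The same conclusion holds in every dimension for SGD, for Jacobians with at most one pair of non-real eigenvalues, and for generic Jacobians. In dimension four, the exceptional Jacobians are exactly those in (12).

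We have not classified the exceptional pairs $(A,\Sigma)$ for $d\ge5$. In particular, we do not know whether they always have a repeated non-real eigenvalue. We have also not determined the smallest number of stepsizes that can replace $N_d$ in Theorem 2.1.

## References

- Billingsley, P. (1966). Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete* **5**, 175–179.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44**, 375–417.
- Chen, Z., Mou, S. and Maguluri, S. T. (2021). Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. arXiv:2111.06328.
- Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41**, 405–414.
- Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* **48**, 1348–1382.
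- Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
- Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (2005). Accelerating diffusions. *Ann. Appl. Probab.* **15**, 1433–1444.
- McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80**, 309–323.
- Milnor, J. (1978). Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *Amer. Math. Monthly* **85**, 521–524.
- Penrose, R. (1967). Twistor algebra. *J. Math. Phys.* **8**, 345–366.
- Pflug, G. Ch. (1986). Stochastic minimization with constant step-size: Asymptotic laws. *SIAM J. Control Optim.* **24**, 655–666.
- Seo, J. (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
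- Slud, E. V. (1982). A characterization problem in stationary time series. *Ann. Statist.* **10**, 630–633.
- Stroock, D. W. (2010). Maps that take Gaussian measures to Gaussian measures. *Illinois J. Math.* **54**, 1343–1355.
- Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y. and Maguluri, S. T. (2026). Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- Zhang, J., Mao, C. and Mukherjee, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
- Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.
- Zhou, B., Duan, G. and Lin, Z. (2008). A parametric Lyapunov equation approach to the design of low gain feedback. *IEEE Trans. Automat. Control* **53**, 1548–1554.
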